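# The Minimax Regret of Recursive Nonstochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a tree of bandit learners that jointly make $H$ successive decisions in each of $T$ rounds, against an arbitrary sequence of bounded rewards. The depth and branching of the tree are fixed. The system is *silent* if each learner sees only its own actions and the final rewards of the rounds in which it takes part. It receives no messages and cannot read the round number. We show that for $H\ge2$ the minimax expected regret of silent systems is $T^{1-1/H}$. For regret on the worst interval of rounds, it is $T^{H/(H+1)}$. The lower bounds hold for all local algorithms, even with shared randomness. We then show that polylogarithmically many restart signals reduce the regret to $\sqrt T$ at every fixed depth. When the learners' actions alone determine the path through the tree, a common clock has the same effect without any messages. All rates are tight up to polylogarithmic factors.

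**Index Terms**

Nonstochastic bandit, hierarchical learning, sample average approximation, Markov decision process, minimax regret

## I. INTRODUCTION

Consider a sequential problem in which a policy $\pi$ makes $H$ decisions and earns $F(\pi,\omega)\in[0,1]$ in scenario $\omega$. Given scenarios $\omega_1,\dots,\omega_T$, the sample average approximation (SAA) asks for $\max_\pi T^{-1}\sum_tF(\pi,\omega_t)$. When $H=1$, the Exp3 algorithm of Auer *et al.* [2] earns this amount in expectation up to a shortfall of $O(T^{-1/2})$, for every sequence of scenarios.

Chang, Hu, Fu, and Marcus [6] proposed treating $H>1$ as a "recursive nonstochastic bandit problem," with a separate bandit learner at each decision point. Their algorithm restarts the lower learners at every call and runs through all combinations of stagewise samples in a fixed nested order. After $T$ complete plays, its guaranteed shortfall is $O(T^{-1/(2H)})$.

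This leaves a basic question: how much of the nonstochastic guarantee survives when bandit learners are composed? A lower learner sees only the rounds that its ancestors pass to it. It may be starved of data, and the rounds it sees may be unrepresentative. The usual remedy is to tell it, in every round, the probability with which it was reached [1], [8]. The learners are then no longer self-contained.

In this paper, we determine what self-contained learners can achieve, and we show that very little further information removes the loss. The minimax orders, up to polylogarithmic factors, are as follows.

| Information beyond own actions and rewards | Criterion | Order |
|---|---|---|
| None, $H\ge2$ | Regret | $T^{1-1/H}$ |
| None | Regret on the worst interval | $T^{H/(H+1)}$ |
| Polylogarithmically many restart signals | Regret | $T^{1/2}$ |
| The round number, when actions determine the path | Regret | $T^{1/2}$ |

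Thus two levels of learners can match the rate of a centralized learner without communicating, and three levels cannot.

To our knowledge, these are the first matching bounds for this problem. The closest work is that of Hou [8]. It obtains regret $O(T^{H/(H+1)})$ by passing activation probabilities down the tree, and a lower bound of order $T^{1-1/H}$ for a restricted class of time-homogeneous policies. Our lower bound covers every silent system. Our upper bounds improve the exponent while using less information.

The main tool is a pair of bandit rules. The first has nearly optimal regret, yet its log-probabilities have polylogarithmic 2-variation on every sample path. The second keeps its regret small when the rounds are reweighted by an unknown process of this kind.

Our results concern the dependence on $T$. The constants depend on the depth, the number of actions, and the number of possible successors of an action. The bounds of [6] do not involve the last quantity.

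Section II states the model and proves the lower bounds. Section III gives the matching silent algorithms. Section IV treats restart signals and clocks, and Section V concludes.

## II. THE RECURSIVE NONSTOCHASTIC BANDIT PROBLEM

### A. Background

Fix a depth $H\ge1$, a number of actions $K\ge2$, and a number of outcomes $J\ge1$. A *node* at stage $h\in\{0,\dots,H-1\}$ is a sequence $v=(a_0,o_0,\dots,a_{h-1},o_{h-1})$ of actions and outcomes. The root is the empty sequence. A *scenario* assigns an outcome to each node-action pair before the last stage, and a reward in $[0,1]$ to each node-action pair at the last stage.

In round $t=1,\dots,T$, an adversary selects a scenario $\omega_t$, possibly depending on earlier rounds, and the root is activated. An active node $v$ chooses an action $a$. The scenario supplies the outcome $o$, and the child $(v,a,o)$ becomes active. The last action yields a reward $r_t$, which is reported to the $H$ active nodes. When $J=1$, the actions alone determine the path.

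A policy $\pi$ assigns an action to every node, and $F(\pi,\omega)$ is its reward in scenario $\omega$. For an interval $\mathcal I$ of rounds, let

$$\mathrm{Reg}(\mathcal I)=\max_\pi E\sum_{t\in\mathcal I}\big(F(\pi,\omega_t)-r_t\big),\qquad \mathrm{Reg}=\mathrm{Reg}(\{1,\dots,T\}).$$

A system of learners is *silent* if the action of each node is a function of a random seed and of the list of that node's earlier actions and rewards. The seed may be common to all nodes. The function may depend on $T,H,K,J$ and on the position of the node. A node can count its own activations, but it is not told $t$.

This model includes finite-horizon Markov decision processes with a fixed initial state, total reward in $[0,1]$, and at most $J$ successors per state-action pair. Nodes are histories, and a scenario is determined by a vector of random numbers. If the $T$ scenarios are all combinations of given stagewise samples, in any order, then $\max_\pi T^{-1}\sum_tF(\pi,\omega_t)$ is the recursive sample-average-maximum of [6].

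Throughout, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $H,K,J$, and $T$ is large enough in terms of these.

### B. Lower bounds

A learner that has long seen one action perform badly must try it rarely. If its parent then stops visiting it, it cannot notice. The proof below applies this observation from the bottom of the tree upward, so that the exploration rates multiply.

**Theorem 2.1:** For every silent system, in the worst case over scenario sequences fixed in advance,

1. $\mathrm{Reg}=\Omega(T^{1-1/H})$ if $H\ge2$;
2. $\max_{\mathcal I}\mathrm{Reg}(\mathcal I)=\Omega(T^{H/(H+1)})$.

*Proof:* Let every outcome be 1. Let $v_H,\dots,v_1$ be the nodes reached by always playing action 1, with $v_H$ the root. A round ends at *exit* $i\ge1$ if its first action other than 1 is taken at $v_i$. It ends at exit 0 if all its actions are 1. Rewards will depend only on the exit.

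Suppose that $\mathrm{Reg}\le R$ on every fixed sequence, where $R\ge1$. Put

$$\sigma=\frac1{2H},\quad \epsilon=\frac1{10H},\quad n=\Big\lfloor\frac T{8H}\Big\rfloor,$$

$$R_i=(1+1/\epsilon)^{i-1}R,\quad \kappa_i=\frac{R_i}{\epsilon n},\quad M=\Big\lceil\frac{R_H}{\epsilon\sigma}\Big\rceil .$$

We may assume that all $\kappa_i\le\sigma$, that $M\le n/2$, and that $R<T/64$. Otherwise $R=\Omega(T)$.

In *phase* $i$, exit $j$ pays $j\sigma$ if $j\le i$, and $i\sigma-\kappa_i$ if $j>i$. Draw $\ell_1,\dots,\ell_{H-1}$ independently and uniformly from $\{0,\dots,n-1\}$. *Run* $i$ consists of phases $1,\dots,i-1$ with these lengths, followed by phase $i$. For $i<H$, this last phase has $2n$ rounds and all later rewards are zero. For $i=H$, it continues until round $T$. All runs use the same seed.

In run $i$, the regret relative to exit $i$ before phase $i$ is at least $-n\sum_{j<i}\kappa_j=R-R_i$. Its expectation within phase $i$ is therefore at most $R_i$. Within that phase exit $i$ is the best exit. Let $D_i$, $U_i$, and $Z_i$ count the rounds of the phase that end below exit $i$, above exit $i$, and at exit 0, respectively. Then

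$$P(D_i>M)\le\epsilon,\qquad E[U_i]\le\epsilon n. \tag{1}$$

Let $\mu_i=M(M/(\epsilon n))^{i-1}$. We show by induction that

$$P(Z_i>\mu_i)\le5i\epsilon. \tag{2}$$

For $i=1$ this follows from $Z_1=D_1$.

Runs $i$ and $i+1$ agree through the first $\ell_i$ rounds of phase $i$. Exits $0,\dots,i$ pay the same in phases $i$ and $i+1$. Because the system is silent, the subsequent activations of $v_i$ produce the same sequence of exits in both runs, for as long as the respective phases last. Their timing may differ, but the subtree of $v_i$ cannot observe it.

By (1), and because $\ell_i$ is independent of run $i$, the following three conditions hold together except with probability $4\epsilon$:

- $U_i\le n/2$.
- Node $v_i$ is active in round $\ell_i+1$ of phase $i$ of run $i$.
- $D_{i+1}\le M$.

Under these conditions, at least $M$ activations of $v_i$ remain in phase $i$ of run $i$, starting with round $\ell_i+1$. Let $Y$ count those among the first $M$ that end at exit 0. Set $Y=0$ if any of the conditions fails. Since $D_{i+1}$ counts the activations of $v_i$ in phase $i+1$, the conditions imply $Z_{i+1}\le Y$.

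Given run $i$, each visit to exit 0 is counted in $Y$ for at most $M$ values of $\ell_i$. When $Z_i\le\mu_i$, the conditional mean of $Y$ is thus at most $M\mu_i/n=\epsilon\mu_{i+1}$. Markov's inequality proves (2) for $i+1$. In particular,

$$P(Z_H\le\mu_H)\ge\tfrac12,\qquad \mu_H=O(R^H/T^{H-1}). \tag{3}$$

For part 1, suppose that $\mu_H<1$. Modify run $H$ so that exit 0 pays 1 throughout phase $H$. With probability at least $1/2$, the system never sees the change. Phase $H$ has at least $7T/8$ rounds, and all other rewards are at most $1/2$. The expected regret relative to exit 0 is therefore at least

$$\frac12\cdot\frac12\cdot\frac{7T}8-\frac T{16}>R.$$

This also holds for some fixed choice of the lengths, which is a contradiction. Hence $\mu_H\ge1$, and (3) proves part 1.

For part 2, suppose that $R$ bounds the regret on every interval. The second half of the horizon contains $B=\Omega(T/R)$ disjoint windows of length $\lceil9R\rceil$. Choose one uniformly, and let exit 0 pay 1 in that window of run $H$. If $\mu_H\le B/2$, then with probability at least $1/4$ exit 0 is not visited in the window. The expected regret on the window is then at least $9R/8$, again a contradiction. Hence $\mu_H=\Omega(T/R)$, and (3) proves part 2. ■

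The proof uses only that a subtree learns nothing from outside itself. It remains valid if every node can read the memories of all its descendants.

## III. OPTIMAL SILENT ALGORITHMS

### A. Background

Let $\mathcal F_t$ contain the history before round $t$ and the scenario $\omega_t$. A process is *predictable* if its value at $t$ is $\mathcal F_t$-measurable. In our algorithms each node has a distribution $q_t$ with full support, from which it draws its action $A_t$ if it is active.

Fix a policy $\pi$. For a node $v$, we use the following notation:

- $I_t(v)$ indicates that $v$ is active in round $t$.
- $\rho_t(v)=1/q_t(\pi(v))$, where $q_t$ is the distribution at $v$.
- $F_t(v)$ is the reward of following $\pi$ from $v$ in scenario $\omega_t$.
- $\mathrm{ch}(v)$ is the set of children $(v,\pi(v),o)$, which is empty at the last stage.

Define

$$X_t(v)=I_t(v)\big(F_t(v)-r_t\big),\qquad d_t(v)=I_t(v)\,r_t\big(\rho_t(v)\mathbf 1\{A_t=\pi(v)\}-1\big).$$

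The regret relative to $\pi$ is $E\sum_tX_t(\text{root})$. For every bounded predictable $w$,

$$E\sum_tw_tX_t(v)=E\sum_tw_td_t(v)+\sum_{v'\in\mathrm{ch}(v)}E\sum_tw_t\rho_t(v)X_t(v'). \tag{4}$$

To see this, condition on $\mathcal F_t$ and on $I_t(v)=1$. Let $V$ be the mean of $r_t$, and let $Q$ be its mean given also that $A_t=\pi(v)$. Apart from the factor $w_t$, the three terms have means $F_t(v)-V$, $Q-V$, and $F_t(v)-Q$. Similarly, before the last stage,

$$\sum_{v'\in\mathrm{ch}(v)}E[w_t\rho_t(v)I_t(v')]=E[w_tI_t(v)]. \tag{5}$$

By (4), each learner must control its regret under weights that it cannot observe. We measure the movement of these weights in two ways. For a finite sequence $f$, write $\Delta f_t=f_{t+1}-f_t$ and

$$\mathrm{TV}(f)=|f_1|+\sum_t|\Delta f_t|,\qquad [f]=\max_{t_0<\dots<t_k}\Big(\sum_{i=1}^k(f_{t_i}-f_{t_{i-1}})^2\Big)^{1/2}.$$

The *2-variation* $[f]$ is a seminorm. Over adjacent intervals it is subadditive, and its square is superadditive.

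Let $\mathrm{clip}_\delta$ denote projection onto $[-\delta,\delta]$. The next lemma collects three elementary facts. Part 1 is the basic inequality of online gradient descent [15], and part 3 is Young's argument [14].

**Lemma 3.1:** Let $|y_1|\le\delta$, $y_{t+1}=\mathrm{clip}_\delta(y_t+\xi_t)$, and $\Xi_t=\sum_{k<t}\xi_k$.

1. If $|u_t|\le\delta$ for all $t$, then
$$(u_t-y_t)\xi_t\le\tfrac12(u_t-y_t)^2-\tfrac12(u_{t+1}-y_{t+1})^2+2\delta|\Delta u_t|+\tfrac12\xi_t^2.$$
2. $[y]\le[\Xi]$.
3. For any sequences $f_1,\dots,f_n$ and $g_1,\dots,g_{n+1}$,
$$\Big|\sum_{t=1}^n(f_t-f_1)\Delta g_t\Big|\le(1+\ln n)[f][g].$$

*Proof:* For part 1, expand $(u_t-y_{t+1})^2\le(u_t-y_t-\xi_t)^2$. Then use that $u\mapsto\frac12(u-y_{t+1})^2$ is $2\delta$-Lipschitz on $[-\delta,\delta]$.

For part 2, suppose that $t<t'$ and $y_t<y_{t'}$. Let $k$ be the last index in $[t,t']$ with $y_k\le y_t$. No clipping at $-\delta$ occurs between $k$ and $t'$, so $y_{t'}-y_t\le\Xi_{t'}-\Xi_k$. Decreases are symmetric. Thus every increment of $y$ is dominated by an increment of $\Xi$ on a subinterval.

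For part 3, consider $\sum_{i=1}^kf_{t_{i-1}}(g_{t_i}-g_{t_{i-1}})$. Deleting an interior point $t_i$ changes it by $|f_{t_i}-f_{t_{i-1}}||g_{t_{i+1}}-g_{t_i}|$ in absolute value. By the Cauchy–Schwarz inequality, this is at most $[f][g]/(k-1)$ for some $i$. Start from the full partition and delete the interior points one at a time. ■

### B. Two bandit rules

Set $L=\lceil\log_2T\rceil$ and $\delta_j=2^{-j-1}$. For each action $a$, both rules maintain clipped sums $y^j(a)\in[-\delta_j,\delta_j]$, $j=1,\dots,L$. They multiply the weight of $a$ by

$$\theta(a)=1+\sum_{j=1}^Ly^j(a)\in[\tfrac12,\tfrac32].$$

The $j$th sum earns a profit from every swing of its input that is large compared with $\delta_j$.

---

**Track**

**Input:** step size $\eta$, exploration rate $\beta$.

**Initialization:** $x(a)=1/K$ and $y^j(a)=0$ for all $a,j$.

**At each activation:**

- Set $p(a)=x(a)\theta(a)/\sum_bx(b)\theta(b)$ and $q(a)=(1-K\beta)p(a)+\beta$.
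- Draw $A\sim q$ and receive $r$.
- Set $g(a)=(r\mathbf 1\{A=a\}+\beta)/q(a)$ and $\xi(a)=\eta\big(g(a)-\sum_bp(b)g(b)\big)$.
- Update $x(a)\leftarrow(1-T^{-2})\,x(a)\big(1+\theta(a)\xi(a)\big)+T^{-2}/K$.
- Update $y^j(a)\leftarrow\mathrm{clip}_{\delta_j}(y^j(a)+\xi(a))$.

Fig. 1. The rule Track.

---

**Barrier**

**Input:** step size $\eta$.

**Initialization:** $s(a)=1$, $c(a)=2$, and $y^j(a)=0$ for all $a,j$.

**At each activation:**

- Set $q(a)$ proportional to $\theta(a)/s(a)$.
- Draw $A\sim q$ and receive $r$.
- Set $d(a)=r\big(\mathbf 1\{A=a\}/q(a)-1\big)$ and $\xi(a)=\eta d(a)/s(a)$.
- Update $s(a)\leftarrow\max\{1,s(a)-\eta d(a)\}$.
- Update $y^j(a)\leftarrow\mathrm{clip}_{\delta_j}(y^j(a)+\xi(a))$.

**At each checkpoint:** If $s(a)\ge c(a)$ for some $a$, double $c(a)$ for every such $a$. Then begin a new *epoch* by setting all $s$ to 1 and all $y^j$ to 0.

Fig. 2. The rule Barrier.

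---

In this section, a checkpoint follows every activation. Both rules are silent and use $O(KL)$ arithmetic operations per activation. In rounds when a node is inactive, its state is unchanged and we set $\xi=d=0$.

### C. Analysis

Let $T^{-1/H}\le\alpha\le T^{-1/(H+1)}$. A node at stage $h$ that uses Track takes

$$\eta_h=\alpha^{H-h},\qquad\beta=L^3\alpha. \tag{6}$$

The following lemma bounds the weighted regret of an entire subtree. A relative fluctuation of size $\delta_j$ in the weights is charged in proportion to $\delta_j^2$.

**Lemma 3.2:** Suppose that a node $v$ at stage $h$ and all its descendants use Track with parameters (6). Let $m_t\ge0$ and $u_t^j\in[-\delta_j,\delta_j]$ be bounded predictable processes. Put

$$w_t=m_t\Big(1+\sum_{j=1}^Lu^j_t\Big),\qquad \mathcal C=\mathrm{TV}(m)+\sum_{j=1}^L\delta_j\sum_tm_t|\Delta u_t^j|.$$

Then

$$E\sum_tw_tX_t(v)\le O(L/\eta_h)\,E[\mathcal C]+O(\beta)\,E\sum_tm_tI_t(v).$$

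*Proof:* Write $\eta=\eta_h$, and omit the arguments $v$ and $a=\pi(v)$. Set $u^j_{T+1}=u^j_T$, and define

$$N=E\sum_tm_tI_t,\qquad G=E\sum_tm_tI_t\rho_t.$$

*Step 1: one activation.* Since $p\le q/(1-K\beta)$, we have $\sum_bp(b)g(b)\le r+4K\beta$. Consequently

$$d_t\le\xi_t/\eta+I_t(4K\beta-\beta\rho_t). \tag{7}$$

For every action $b$, conditionally on $\mathcal F_t$ and on activation,

$$|\xi(b)|=O(\eta/\beta)=O(L^{-3}),\qquad E|\xi(b)|=O(\eta),\qquad E[\xi(b)^2]=O(\eta^2/q(b)). \tag{8}$$

Because $\sum_bx(b)\theta(b)\xi(b)=0$, the vector $x$ remains a probability vector. Its entries are at least $1/(KT^2)$.

Apart from the mixing with $T^{-2}/K$, an update changes $x(b)\theta(b)$ by a factor $1+O(L|\xi(b)|)$. The mixing changes $p$ by $O(T^{-2})=O(\eta\beta)$. As $q\ge\beta$, it follows that $q(a)$ changes by a factor $1+O(\eta+L\sum_b|\xi(b)|)$. By (8),

$$E\sum_tm_t|\Delta\rho_t|=O(L\eta)\,G. \tag{9}$$

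*Step 2: the node's own regret.* The potential

$$\Phi_t=\ln(1/x_t)+\tfrac12\sum_j(u_t^j-y_t^j)^2$$

lies between 0 and $O(L)$. The inequality $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, gives

$$\theta_t\xi_t\le\ln(x_{t+1}/x_t)+\tfrac94\xi_t^2+2T^{-2}I_t.$$

Adding part 1 of Lemma 3.1 for each $j$ yields

$$\Big(1+\sum_ju_t^j\Big)\xi_t\le\Phi_t-\Phi_{t+1}+2\sum_j\delta_j|\Delta u_t^j|+O(L)\xi_t^2+2T^{-2}I_t.$$

Multiply by $m_t/\eta$ and sum over $t$. Summation by parts gives $\sum_tm_t(\Phi_t-\Phi_{t+1})\le O(L)\mathrm{TV}(m)$. By (8), the quadratic terms contribute $O(L\eta)G=O(\beta/L^2)G$ in expectation. Using (7) and $m_t/2\le w_t\le3m_t/2$, we obtain

$$E\sum_tw_td_t\le O(L/\eta)E[\mathcal C]+O(\beta)N-\frac\beta3G. \tag{10}$$

By (4), this proves the lemma for $h=H-1$.

*Step 3: the descendants.* For $h<H-1$ we use backward induction. The children appear in (4) with weight $w_t\rho_t$. We replace it by the predictable weight $\tilde m_t=m_t\phi_t$, where

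$$\phi_t=\rho_t+\sum_ju_t^j\min\{\rho_t,16\delta_j/\beta\}\in[\rho_t/2,\,3\rho_t/2].$$

Since the $\delta_j$ are geometric,

$$|w_t\rho_t-\tilde m_t|\le m_t\rho_t\sum_{j:\,\delta_j<\beta\rho_t/16}\delta_j\le\frac\beta8m_t\rho_t^2.$$

By (5) and $|X_t(v')|\le I_t(v')$, the replacement costs at most $\beta G/8$.

Next, $\phi_t\le3/(2\beta)$ and

$$|\Delta\phi_t|\le\tfrac32|\Delta\rho_t|+\frac{16}\beta\sum_j\delta_j|\Delta u_t^j|.$$

Together with $\Delta\tilde m_t=\phi_{t+1}\Delta m_t+m_t\Delta\phi_t$ and (9), this gives

$$E[\mathrm{TV}(\tilde m)]\le\frac{16}\beta E[\mathcal C]+O(L\eta_h)G.$$

Apply the induction hypothesis to each node of $\mathrm{ch}(v)$, with $\tilde m$ in place of $m$ and all $u^j=0$. By (5) and (6), these nodes contribute at most

$$O\Big(\frac L{\eta_{h+1}}\Big)E[\mathrm{TV}(\tilde m)]+O(\beta)N\le O\Big(\frac1{L^2\eta_h}\Big)E[\mathcal C]+O\Big(\frac\beta L\Big)G+O(\beta)N.$$

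After adding (10), the coefficient of $G$ is $-\beta/3+\beta/8+O(\beta/L)$, which is negative. Dropping this term completes the proof. ■

**Theorem 3.1:** Suppose that every node uses Track with $\alpha=T^{-1/(H+1)}$. Then, against every adversary and for every interval $\mathcal I$,

$$\mathrm{Reg}(\mathcal I)=O\big(T^{H/(H+1)}\log^3T\big).$$

*Proof:* Apply Lemma 3.2 at the root with $m_t=\mathbf 1\{t\in\mathcal I\}$ and $u^j=0$. The bound is $O(L\alpha^{-H}+L^3\alpha T)$. ■

To obtain the smaller exponent of ordinary regret, we use Barrier at the root. The next lemma shows that its probabilities have small 2-variation. It also gives a negative regret term proportional to a bound on the weights that Barrier creates.

**Lemma 3.3:** Let a node run Barrier from its initial state for at most $T$ rounds, with $\eta\le T^{-1/2}$ and at most $\sqrt T$ activations between checkpoints. Fix an action $a$, and let $c$ be the final value of $c(a)$. The following hold on every sample path.

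1. $1/q_t(a)\le6Kc$ for all $t$, and $[\ln q(a)]^2=O(L^6)$.
2. For every positive sequence $f$ with $f_1=1$ and $[\ln f]\le2HL^{-4}$,
$$\eta\sum_tf_td_t(a)\le C_0L^2-c/4,$$
where $C_0=O(1)$.

*Proof:* From Figure 2,

$$1/q(a)\le3Ks(a),\qquad|\xi(a)|\le3K\eta,\qquad\sum_b\theta(b)\xi(b)=0. \tag{11}$$

In particular, $\sum_t\xi_t(a)^2=O(1)$. An activation increases $s(a)$ by at most $\eta$. Thus $s(a)\le1+\sqrt T$, and there are $O(L)$ epochs. Also $s(a)\le c(a)+1\le2c$ at all times, which proves the bound on $1/q_t(a)$.

Consider one epoch, with its last state taken before the variables are reset. Let $\Xi_t$ be the partial sums of $\xi_t(a)$ within the epoch. Since $s_{t+1}=\max\{1,s_t(1-\xi_t)\}$, we can write

$$\ln s_{t+1}-\ln s_t=-\xi_t-\zeta_t+\lambda_t. \tag{12}$$

Here $\zeta_t=-\ln(1-\xi_t)-\xi_t\in[0,\xi_t^2]$, and $\lambda_t\ge0$ is the effect of the maximum. With $\Lambda(a)=\sum_t\lambda_t$, equation (12) gives

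$$\sum_t\xi_t\ge\Lambda(a)-O(L).$$

Let $n_j(a)$ be the largest number of disjoint blocks of consecutive rounds in the epoch on each of which $|\sum\xi_t|\ge6\delta_j$. Apply part 1 of Lemma 3.1 with $u_t=\pm\delta_j$ on these blocks, according to the sign of the sum, and $u_t=0$ elsewhere. As $\mathrm{TV}(u)\le2\delta_jn_j$ and $y^j$ starts at zero,

$$\sum_ty_t^j\xi_t\ge6\delta_j^2n_j-4\delta_j^2n_j-\tfrac12\sum_t\xi_t^2\ge2\delta_j^2n_j-O(1).$$

Now sum the last identity of (11) over the epoch and insert these two lower bounds for every action. The result is

$$\sum_b\Big(\Lambda(b)+2\sum_j\delta_j^2n_j(b)\Big)=O(L). \tag{13}$$

By (12) and (13), $|\Xi_t|=O(L)$. Take any partition of the epoch and sort the increments of $\Xi$ by absolute value.

- There are at most $n_1=O(L)$ increments of size at least $6\delta_1$. Their squares sum to $O(L^3)$.
- For $j\ge2$, at most $n_j$ increments have size in $[6\delta_j,12\delta_j)$. By (13), their squares sum to $O(L)$ over all $j$.
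- The remaining increments are smaller than $6\delta_L\le3/T$. Their squares sum to $O(1)$.

Hence $[\Xi]=O(L^{3/2})$. By (12), $[\ln s]=O(L^{3/2})$. By part 2 of Lemma 3.1, $[\ln\theta]\le2L[\Xi]=O(L^{5/2})$. Since $\ln q(a)$ is a Lipschitz function of the vector $\ln\theta-\ln s$, we get $[\ln q(a)]^2=O(L^5)$ within the epoch.

A partition of the whole run has $O(L)$ increments that cross an epoch boundary, each of size $O(L)$. Summing over the $O(L)$ epochs proves part 1.

For part 2, write $\eta d_t=-(s_{t+1}-s_t)+\lambda_t'$, where $s_{t+1}$ is again taken before any reset. The inequality $1-z\le-\ln z$ gives $0\le\lambda_t'\le\lambda_t$. Thus $\sum_t\lambda'_t=O(L^2)$ over all epochs.

Let $S_t$ be the partial sums of the increments $s_{t+1}-s_t$. Each epoch contributes a nonnegative amount to the final value of $S$. If $c>2$, some epoch ends with $s(a)\ge c/2$. The final value of $S$ is therefore at least $c/2-1$. In each epoch, $[s]\le2c[\ln s]$, so $[S]=O(L^{5/2}c)$.

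Finally, $f\le2$ and $[f]=O(L^{-4})$. Part 3 of Lemma 3.1 gives

$$\eta\sum_tf_td_t\le O(L^2)-(c/2-1)+O(L\cdot L^{-4}\cdot L^{5/2})\,c\le C_0L^2-c/4.\qquad■$$

**Theorem 3.2:** Let $H\ge2$ and $\alpha=T^{-1/H}$. Suppose that the root uses Barrier with step size $\eta_1/L^9$, and that all other nodes use Track with parameters (6). Then, against every adversary,

$$\mathrm{Reg}=O\big(T^{1-1/H}\log^{11}T\big).$$

*Proof:* Fix $\pi$. Let $\rho_t$ and $c$ refer to the action of $\pi$ at the root. We first approximate $\rho$ by a weight of the form required in Lemma 3.2.

For $j=1,\dots,L+1$, define a predictable process by $z_1^j=\rho_1$ and

$$z_t^j=\begin{cases}z_{t-1}^j,&\text{if }|\ln(\rho_t/z_{t-1}^j)|\le\delta_j/4,\\ \rho_t,&\text{otherwise.}\end{cases}$$

By Lemma 3.3, $z^j$ changes at most $16[\ln\rho]^2/\delta_j^2=O(L^6/\delta_j^2)$ times. Put $m=z^1$ and $u^j=(z^{j+1}-z^j)/m$. Then

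$$|u^j|\le\tfrac38e^{1/8}\delta_j\le\delta_j,\qquad w=m\Big(1+\sum_{j=1}^Lu^j\Big)=z^{L+1},\qquad|w_t-\rho_t|\le\rho_t/T.$$

Each $u^j$ changes $O(L^6/\delta_j^2)$ times, by at most $2\delta_j$ each time. Also $m_t\le\min\{6Kc,2\rho_t\}$. Hence $\mathcal C=O(L^7c)$.

Apply (4) at the root with unit weights. By (5), replacing $\rho$ with $w$ in the terms of the children costs at most 1. Bound these terms by Lemma 3.2 and (5). Bound the term of the root by Lemma 3.3 with $f\equiv1$. The regret relative to $\pi$ is then at most

$$\frac{L^9}{\eta_1}\Big(C_0L^2-\frac{E[c]}4\Big)+O\Big(\frac{L^8}{\eta_1}\Big)E[c]+O(\beta T)+1.$$

The coefficient of $E[c]$ is negative. Since $1/\eta_1=T^{1-1/H}$ and $\beta T=L^3T^{1-1/H}$, the theorem follows. ■

Theorems 3.1 and 3.2 match the two parts of Theorem 2.1 up to polylogarithmic factors.

### D. Related work

A centralized learner can attain regret of order $\sqrt T$ on a tree; see, for example, [10], [12]. For two levels of learners, Maillard and Munos [11] obtained order $T^{2/3}$. The Corral algorithm of Agarwal *et al.* [1] reaches order $\sqrt T$ by passing importance-weighted feedback to suitably stable lower learners. Theorem 3.2 shows that, for two levels of finite-armed learners, the same order is attainable without this feedback. Kovařík and Lisý [9] showed that Hannan consistency at every node does not ensure convergence in a game tree, because a parent can synchronize with the rewards of its child. Lemmas 3.2 and 3.3 control this effect.

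Several ingredients of our rules are known. The bonus in Track comes from Exp3.P [2], whose recursive use was suggested in [6]. The mixing step comes from [7], and the linear update from [5]. Regret under weighted rounds was studied in [3]. Using a logarithmic barrier and doubling thresholds to produce a negative regret term is the idea of Corral. Bounding the variation of a path by a strategy that profits from oscillations of every size appears in Vovk's pathwise treatment of price paths [13]. Here this idea is used on both sides of an edge of the tree: it limits the 2-variation of the parent and lets the child tolerate that variation.

## IV. RESTART SIGNALS AND A COMMON CLOCK

### A. Background

Theorem 2.1 exploits the fact that a learner cannot tell when it has lost favor. We consider two small additions to the model. In the first, a node may send its children a one-bit *restart signal* between rounds. In the second, there are no messages, but an active node is told the round number $t$.

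In either model the regret is $\Omega(\sqrt T)$ in the worst case. This follows from the lower bound of that order for $K$-armed bandits [2], by letting the reward depend only on the first action.

### B. Recursive Barrier with restarts

Every node at stage $h$ runs Barrier with step size

$$\bar\eta_h=T^{-1/2}L^{-17(H-h)}.$$

Checkpoints are common to all nodes and are at most $\sqrt T$ rounds apart. They are processed from the root downward. When signals are available, a checkpoint follows every round, so no clock is needed.

At a checkpoint, a node that receives a signal returns to its initial state and passes the signal on. Any other node first performs the test in Figure 2. It then computes $\max_a[\ln q(a)]$ over the period since it last signaled or was initialized, including its next distribution. If this exceeds $L^{-4}$, it signals its children. The 2-variation can be computed in polynomial time by dynamic programming.

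### C. Analysis

**Theorem 4.1:** Against every adversary, recursive Barrier with restarts sends $O(\log^{14H}T)$ signals and satisfies

$$\mathrm{Reg}=O\big(\sqrt T\log^{17H+2}T\big).$$

If $J=1$ and active nodes know the round number, the same regret bound is attainable without messages.

*Proof:* Call a maximal interval of rounds without a restart of $v$ a *life* of $v$. Each signal initiated by $v$ closes a period in which $[\ln q(a)]^2>L^{-8}$ for some $a$. By superadditivity and Lemma 3.3, it initiates $O(L^{14})$ signals in one life. Each life of $v$ is therefore divided into $O(L^{14})$ lives of each child. This proves the bound on the number of signals.

Fix $\pi$, and let $\mathcal V$ be the set of nodes whose past actions agree with $\pi$. For $v\in\mathcal V$, let $w_t(v)$ be the product of $\rho_t$ over the strict ancestors of $v$. Iterating (4), the regret relative to $\pi$ equals

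$$E\sum_{v\in\mathcal V}\sum_tw_t(v)d_t(v). \tag{14}$$

During a life of $v$, no ancestor signals or restarts. Up to the last checkpoint inside the life, the log-probabilities of each ancestor thus have 2-variation at most $L^{-4}$. By (11), each subsequent round changes them by $O(L\cdot T^{-1/2}L^{-17})$, and there are at most $\sqrt T$ such rounds. Hence

$$[\ln w(v)]\le2HL^{-4}\quad\text{on every life of }v. \tag{15}$$

We claim that, for a life $\mathcal I$ of a stage-$h$ node $v\in\mathcal V$ that begins in round $t_0$,

$$\sum_{v'}\sum_{t\in\mathcal I}w_t(v')d_t(v')\le\frac{C_0L^2}{\bar\eta_h}\,w_{t_0}(v) \tag{16}$$

on every sample path. Here $v'$ ranges over $v$ and its descendants in $\mathcal V$.

By (15), Lemma 3.3 applies with $f_t=w_t(v)/w_{t_0}(v)$. The term of $v$ is therefore at most

$$w_{t_0}(v)\,(C_0L^2-c/4)/\bar\eta_h.$$

This proves (16) at the last stage. At an earlier stage, the children have $O(L^{14})$ lives within $\mathcal I$. Each begins with weight at most $12Kc\,w_{t_0}(v)$. By backward induction, they contribute at most

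$$O(L^{16})\,c\,w_{t_0}(v)/\bar\eta_{h+1}=O(1/L)\,c\,w_{t_0}(v)/\bar\eta_h.$$

The negative term absorbs this amount, which proves (16). The root has a single life and weight 1, so (14) and (16) give the regret bound.

Now let $J=1$, and suppose that active nodes know $t$. We encode signals in actions, as is done in multiplayer bandits [4]. After every $\lfloor\sqrt T\rfloor$ ordinary rounds, hold a checkpoint consisting of one reserved round for each nonroot node, in order of increasing stage.

In the round reserved for a child $v'$ of $v$, the strict ancestors of $v$ choose the actions leading to $v$. Node $v$ chooses the action leading to $v'$ if it must signal, and another action otherwise. Node $v'$ restarts exactly when it is activated in its own reserved round. All other choices in reserved rounds are arbitrary, and their rewards are ignored. An inactive node can defer its checkpoint computation until its next activation.

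The ordinary rounds then reproduce the algorithm with signals. There are $O(\sqrt T)$ reserved rounds, and each adds at most 1 to the regret. ■

## V. CONCLUDING REMARKS

The upper bounds allow an adaptive adversary, so they apply to repeated play of a finite-horizon zero-sum Markov game with total payoff in $[0,1]$ and finitely many actions and successors. A scenario then consists of the random numbers and a pure strategy of the minimizer. Averaging Theorem 3.2 over an optimal mixed strategy shows that, for $H\ge2$, a silent maximizer secures the value of the game in expectation up to $O(T^{-1/H}\log^{11}T)$ per play, against any opponent.

We have not optimized the logarithmic factors or the dependence on $H$, $K$, and $J$. It remains open how few signals suffice for regret of order $\sqrt T$, and whether a clock alone suffices when $J>1$.
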